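\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}

\title{Why Does the MAML Objective Inherit a Benign Landscape?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the theorems of Molybog and Lavaei on the landscape of
Model-Agnostic Meta-Learning (MAML). They showed that a benign landscape passes
from a task to its MAML objective and survives small changes of the task. We
prove each of these two facts in one paragraph, using only compactness and the
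derivative tests of calculus. The inverse function theorem, the implicit function
theorem and the case analysis of stationary points are not needed, and the
hypotheses become weaker. We also treat the linear-quadratic case and show by
examples where the printed statements require a qualification.
\end{abstract}

\section{Introduction}

MAML \citep{finn2017} searches for a parameter from which one gradient step gives
a low cost on each task of a family. The search is local, so its success depends
on whether the objective has poor local minima. \citet{molybog2020} showed that it
has none when the tasks have none and are close to each other. This conclusion
rests on two results. Their Theorem~1 handles a single task, and their Theorem~4
handles a perturbation of the task. We give simpler proofs of both.

\begin{itemize}
\item The single-task theorem was proved by combining the inverse function theorem
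with a lemma on compositions with open maps. We instead minimize one explicit
function over a ball. This gives the whole theorem, and it needs only a one-sided
bound on the Hessian at one point.
\item The perturbation theorem was proved by continuing each stationary point with
the implicit function theorem, treating minima, maxima and saddles in turn, and
excluding new stationary points. We instead extract one convergent subsequence.
Nothing has to be assumed about the stationary points of the perturbed functions.
\end{itemize}

Our Theorems~1--4 correspond to those with the same numbers in the arXiv version
of their paper. One qualification should be stated at the outset. The original
Theorem~4 is set on a compact domain. Its proof examines only stationary points,
and it uses continuity jointly in the variable and the parameter. Our version
makes both features explicit. This is unavoidable: the Appendix shows that the
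statement is false for non-stationary minimizers on the boundary, and false under
separate continuity.

\subsection{Linear-Quadratic Regulator}

A linear-quadratic regulator (LQR) task is a tuple $t=(A,B,Q,R)$ with $(A,B)$
stabilizable and $Q,R\succ0$. The cost of a gain $W\in\R^{r\times d}$ is
\begin{equation}\label{eq:cost}
C(W)=\sum_{j\ge0}\mathbb E\,s_j^\top(Q+W^\top RW)s_j,
\qquad s_{j+1}=(A-BW)s_j,
\end{equation}
where the law of $s_0$ is fixed and $\mu=\sigma_{\min}(\mathbb E s_0s_0^\top)>0$.
The cost is finite exactly when $W$ is stabilizing. There it is a smooth function
of $(W,t)$, since it is obtained by solving a nonsingular linear (Lyapunov)
equation. Let $C^*$ be the optimal cost, and let $\Sigma^*$ be the matrix
$\sum_j\mathbb E s_js_j^\top$ under the optimal gain.
\citet[Corollary~5]{fazel2018} prove that every stabilizing $W$ satisfies
\begin{equation}\label{eq:dom}
C(W)-C^*\le\frac{\|\Sigma^*\|}{\mu^2\sigma_{\min}(R)}\,\|\nabla C(W)\|^2 .
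\end{equation}
Like the original work, we rely on that paper for the applications to LQR. The
proofs of Theorems~\ref{thm:single} and~\ref{thm:perturb} do not use it.

\subsection{Model-Agnostic Meta-Learning (MAML)}

A task consists of two functions $f,g$ on an open set $\cW\subseteq\R^n$, with $g$
twice continuously differentiable. Given a step size $\eta>0$, put
\[
\cF(w)=w-\eta\nabla g(w),\qquad h(w)=f(\cF(w)).
\]
The domain of $h$ is the open set $\{w\in\cW:\cF(w)\in\cW\}$. For LQR, $f=g=C$ and
$\cW$ is the set of stabilizing gains. For tasks $t_1,\dots,t_k$, MAML runs
gradient descent with a constant step $\beta>0$ on a convex combination
$H=\sum_i\lambda_ih_{t_i}$.

Several earlier results concern the landscape of a composition such as $h$.
\citet{josz2018} show that a homeomorphic change of variables creates no spurious
minima. \citet{nouiehed2018} observe that local openness is enough to carry local
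minimizers to local minimizers, and \citet{levin2022} prove a converse. The
auxiliary function that we use is the proximal objective with which
\citet{lee2016} invert the gradient step on $\R^n$. We minimize it over a small
ball, a device familiar from textbook proofs of the inverse function theorem
\citep{spivak1965}.

Perturbations of a landscape are studied by \citet{mei2018}, who match the
stationary points of two nearby Morse functions, and by \citet{li2019}, who allow
degenerate Hessians. We need no matching, because only the values at minimizers
matter. Our subsequence argument is the standard one behind the upper
semicontinuity half of the maximum theorem \citep{berge1963}. For MAML on several
LQR tasks, \citet{musavi2023} prove convergence to a stationary point.
\citet{toso2024} combine \eqref{eq:dom} with a bound on the differences between
task gradients to control the cost of the iterates, and the proof of our
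Proposition~\ref{prop:lqr} borrows this idea. The tools are thus known. Our
contribution is to show how little is needed for the theorems of
\citet{molybog2020}, of which we know no other proofs in this generality.

\subsection*{Notation}

Vectors, gains and task tuples carry the Euclidean (Frobenius) norm. Hessians,
Jacobians and $\Sigma^*$ carry the operator norm. A point $x$ is \emph{stationary}
for $\ell$ if $\nabla\ell(x)=0$, and \emph{second-order stationary} if also
$\nabla^2\ell(x)\succeq0$. We use two facts about $C^2$ functions. An interior
local minimizer is second-order stationary, and a stationary point with
$\nabla^2\ell(x)\succ0$ is a strict local minimizer.

\section{Main results}

We treat in turn one task, several tasks that differ by a scalar factor, and
several tasks with nearby parameters. The general theorems are proved in this
section. The computations for LQR and the counterexamples are in the Appendix.

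\subsection{Single task}

The following notion is due to \citet{josz2018} for $\varepsilon=0$ and to
\citet{molybog2020} in general.

\begin{definition}
For $\varepsilon\ge0$, a continuous function $\ell$ is $\varepsilon$-global if
$\ell(x)\le\inf\ell+\varepsilon$ at each of its local minimizers $x$. A $0$-global
function is called global.
\end{definition}

\begin{theorem}\label{thm:single}
Let $f$ be $\varepsilon$-global, and let $w^\star$ be a local minimizer of $h$
with $\eta\nabla^2g(w^\star)\prec I$. Then $h(w^\star)\le\inf h+\varepsilon$.
\end{theorem}

\begin{proof}
Put $z^\star=\cF(w^\star)$ and
\[
\varphi_z(w)=\tfrac12\|w-z\|^2-\eta g(w),
\qquad\text{so that}\qquad \nabla\varphi_z(w)=\cF(w)-z .
\]
At $w^\star$, the function $\varphi_{z^\star}$ has zero gradient and Hessian
$I-\eta\nabla^2g(w^\star)\succ0$. Hence on a small closed ball $\cB$ around
$w^\star$ we have both $h\ge h(w^\star)$ and
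$\varphi_{z^\star}(w^\star)<\min_{\partial\cB}\varphi_{z^\star}$. The strict
inequality persists for all $z$ near $z^\star$, because
$\varphi_z\to\varphi_{z^\star}$ uniformly on $\cB$ as $z\to z^\star$. For such $z$,
the minimum of $\varphi_z$ over $\cB$ is attained at an interior point $w$. Then
$\cF(w)=z$, and
\[
f(z)=h(w)\ge h(w^\star)=f(z^\star).
\]
So $z^\star$ is a local minimizer of $f$, and
$h(w^\star)=f(z^\star)\le\inf f+\varepsilon\le\inf h+\varepsilon$.
\end{proof}

If $f$ is global, $\|\nabla^2g\|\le M$ and $\eta<1/M$, the hypothesis holds at
every point. Every local minimizer of $h$, including any to which MAML converges,
is then a global minimizer. This is Theorem~1 of \citet{molybog2020}, and the case
$\varepsilon>0$ gives their Proposition~1.

For LQR, the limit of the algorithm need not be assumed to be a local minimizer.

\begin{theorem}\label{thm:lqr}
If MAML on one LQR task converges to a stabilizing gain $w^\star$ with
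$\eta\|\nabla^2C(w^\star)\|<1$, then $w^\star$ is a global minimizer of $h$.
\end{theorem}

The proof is in the Appendix. The original statement adds that $h$ is therefore a
global function. The argument concerns only the point $w^\star$, and we do not
make that further claim.

\subsection{Several identical tasks}

To cope with costs that differ by positive factors, \citet{molybog2020} propose
the normalized step $\widetilde\cF(w)=w-\eta\nabla g(w)/\|\nabla g(w)\|$. All such
tasks have the same normalized step. Their joint objective is therefore a positive
multiple of $\tilde h=f\circ\widetilde\cF$ for any one of them.

\begin{theorem}\label{thm:normalized}
Let $f$ be $\varepsilon$-global, and let $w^\star$ be a local minimizer of
$\tilde h$ with $\eta\|\nabla^2g(w^\star)\|<\|\nabla g(w^\star)\|$. Then
$\tilde h(w^\star)\le\inf\tilde h+\varepsilon$. In particular, for LQR tasks with
proportional costs, such a point is a global minimizer of the joint objective.
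\end{theorem}

\begin{proof}
With $u=\nabla g/\|\nabla g\|$, the Jacobian of $\widetilde\cF$ is
$I-\eta(I-uu^\top)\nabla^2g/\|\nabla g\|$, which is invertible near $w^\star$. Put
$z^\star=\widetilde\cF(w^\star)$ and $\varphi_z(w)=\|\widetilde\cF(w)-z\|^2$. By
invertibility, $w^\star$ is a strict local minimizer of $\varphi_{z^\star}$, and
every stationary point $w$ of $\varphi_z$ near $w^\star$ solves
$\widetilde\cF(w)=z$. The rest of the proof of Theorem~\ref{thm:single} applies
unchanged. The LQR cost is global by \eqref{eq:dom}.
\end{proof}

\subsection{Several similar tasks}

We now let the objective depend on a parameter $t$.

\begin{assumption}\label{asm}
The set $\cX\subset\R^n$ is compact and $\cT\subseteq\R^m$. For each $t\in\cT$,
the function $\ell_t$ is $C^2$ in a neighborhood of $\cX$. The quantities
$\ell_t(x)$, $\nabla\ell_t(x)$ and $\nabla^2\ell_t(x)$, with derivatives taken in
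$x$, are continuous in $(x,t)\in\cX\times\cT$.
\end{assumption}

A limit of local minimizers need not be a local minimizer, but a limit of
second-order stationary points is second-order stationary. It pays to state the
property of interest in terms of these points.

\begin{definition}
A $C^2$ function $\ell$ is $\varepsilon$-benign on $\cX$ if
$\ell(x)\le\min_{\cX}\ell+\varepsilon$ at each second-order stationary point
$x\in\cX$.
\end{definition}

This bound covers all local minimizers in the interior of $\cX$. So an
$\varepsilon$-benign function with no local minimizer on the boundary is
$\varepsilon$-global on $\cX$.

\begin{theorem}\label{thm:perturb}
Let Assumption~\ref{asm} hold, let $\bar t\in\cT$ and let
$0\le\varepsilon<\varepsilon'$. Suppose that either
\begin{enumerate}
\item[(a)] $\ell_{\bar t}$ is $\varepsilon$-global on $\cX$ and has a nonsingular
Hessian at each stationary point in $\cX$, or
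\item[(b)] $\ell_{\bar t}$ is $\varepsilon$-benign on $\cX$.
\end{enumerate}
Then there is $\delta>0$ such that $\ell_t$ is $\varepsilon'$-benign on $\cX$ for
all $t\in\cT$ with $\|t-\bar t\|<\delta$.
\end{theorem}

\begin{proof}
Under (a), each second-order stationary point of $\ell_{\bar t}$ in $\cX$ has a
positive definite Hessian and is thus a local minimizer. So (b) holds in either
case. If the conclusion fails, there are $t_j\to\bar t$ and $x_j,y_j\in\cX$ with
\[
\nabla\ell_{t_j}(x_j)=0,\qquad
\nabla^2\ell_{t_j}(x_j)\succeq0,\qquad
\ell_{t_j}(x_j)\ge\ell_{t_j}(y_j)+\varepsilon' .
\]
Along a subsequence, $(x_j,y_j)\to(\bar x,\bar y)\in\cX\times\cX$. By continuity,
all three relations hold at $(\bar x,\bar y,\bar t)$, which contradicts (b).
\end{proof}

Case (a) gives Theorem~4 of \citet{molybog2020}, read as explained in the
Introduction. They assume that the stationary points are finitely many and
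nondegenerate for every $t$. Case (a) asks for nondegeneracy at $\bar t$ alone,
and case (b) even allows a continuum of minimizers.

Averages of nearby functions are just another perturbation. The next statement
replaces their Lemma~5 and Proposition~4, with a $\delta$ that depends on neither
the number of tasks nor the weights.

\begin{corollary}\label{cor:mix}
Let Assumption~\ref{asm} hold with $\cT$ compact, and let each $\ell_t$ satisfy
(a) or (b). For every $\varepsilon'>\varepsilon$ there is $\delta>0$ such that all
convex combinations $\sum_{i=1}^k\lambda_i\ell_{t_i}$ with
$\operatorname{diam}\{t_1,\dots,t_k\}\le\delta$ are $\varepsilon'$-benign on $\cX$.
\end{corollary}

\begin{proof}
Otherwise there are combinations $L_j$ that are not $\varepsilon'$-benign and
whose parameter sets have diameters tending to $0$. Along a subsequence, these
sets shrink to a point $\bar t\in\cT$. By uniform continuity, $L_j$ and its first
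two derivatives converge uniformly on $\cX$ to those of $\ell_{\bar t}$. Assign
$L_j$ to the parameter $1/j$ and $\ell_{\bar t}$ to the parameter $0$. This family
satisfies Assumption~\ref{asm} and contradicts Theorem~\ref{thm:perturb}.
\end{proof}

The conclusion for MAML follows. Take a compact set of tasks with each $f_t$
$\varepsilon$-global and $\eta\nabla^2g_t\prec I$ on $\cX$. Suppose that the
functions $h_t$ satisfy Assumption~\ref{asm} and have nonsingular Hessians at
their stationary points. Their second-order stationary points are then local
minimizers, so each $h_t$ is $\varepsilon$-benign by Theorem~\ref{thm:single}. By
Corollary~\ref{cor:mix}, the objective $H$ of any sufficiently close tasks is
$\varepsilon'$-benign on $\cX$.

For LQR there is also a rate. Let $\Omega$ be the open set of pairs $(W,t)$ for
which $W$ and $\cF_t(W)$ stabilize the task $t$ and
$\eta\|\nabla^2C_t(W)\|<1$.

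\begin{proposition}\label{prop:lqr}
For each compact set $\mathcal K\subset\Omega$ there is a constant $\kappa$ with
the following property. Let $W$ be a stationary point of a convex combination
$H=\sum_{i=1}^k\lambda_ih_{t_i}$, where all $(W,t_i)$ lie in $\mathcal K$ and
$\operatorname{diam}\{t_1,\dots,t_k\}\le\delta$. Then
$H(W)\le\inf H+\kappa\delta^2$, the infimum being over the whole domain of $H$.
\end{proposition}

This is a corrected form of Propositions~3 and~5 of \citet{molybog2020}, which are
printed with no condition on $\eta$ or on the location of the minimizer. The last
example in the Appendix shows that some condition is needed even for one task.

\section{Conclusion}

The inheritance of a benign landscape by MAML has two elementary causes. A short
gradient step can be undone by a local minimization, so local minimizers of $h$
are sent to local minimizers of $f$. The conditions that describe a poor
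second-order stationary point are closed, so on a compact set their failure is
stable under perturbation. Neither fact requires following stationary points as
the task changes.

\section*{Appendix}

Both proofs below use the chain rule in the form
\begin{equation}\label{eq:chain}
\nabla h(W)=\bigl(I-\eta\nabla^2C(W)\bigr)\nabla C(\cF(W)).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:lqr}}

The iterates satisfy $\nabla h(w_j)=(w_j-w_{j+1})/\beta\to0$. The first factor in
\eqref{eq:chain} has an invertible limit, so $\nabla C(\cF(w_j))\to0$. By
\eqref{eq:dom}, $C(\cF(w_j))\to C^*$. The series \eqref{eq:cost} has nonnegative
continuous terms, so $C$ is lower semicontinuous. Hence
$h(w^\star)=C(\cF(w^\star))\le C^*\le\inf h$. \qed

\subsection*{Proof of Proposition~\ref{prop:lqr}}

The map $(W,t)\mapsto\nabla h_t(W)$ is smooth on $\Omega$, so it is Lipschitz on
the compact set $\mathcal K$, say with constant $L$. Also
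$\eta\|\nabla^2C_t(W)\|\le q$ on $\mathcal K$ for some $q<1$. Since
\[
\sigma_{\min}(Q)\|\Sigma_t^*\|\le\operatorname{tr}(Q\Sigma_t^*)\le C_t^*\le h_t(W),
\]
the coefficient in \eqref{eq:dom} is bounded on $\mathcal K$ by some $\gamma$.

Now \eqref{eq:chain} and $\nabla H(W)=0$ give, for each $i$,
\[
(1-q)\|\nabla C_{t_i}(\cF_{t_i}(W))\|\le\|\nabla h_{t_i}(W)\|
=\Bigl\|\sum_j\lambda_j\bigl(\nabla h_{t_i}(W)-\nabla h_{t_j}(W)\bigr)\Bigr\|
\le L\delta .
\]
By \eqref{eq:dom}, $h_{t_i}(W)\le C_{t_i}^*+\kappa\delta^2$ with
$\kappa=\gamma L^2/(1-q)^2$. Average over $i$ and use
$\sum_i\lambda_iC_{t_i}^*\le\inf H$. \qed

\subsection*{Details on the counterexamples}

\paragraph{Theorem~\ref{thm:perturb} cannot cover all boundary minimizers.}
Let $\cX=[-1,1]\times[0,1]$ and
\[
\ell_t(x,y)=x^3-tx+y+2t .
\]
The derivatives in $y$ and in $t$ never vanish, so every condition imposed on
stationary points holds vacuously. The only local minimizer of $\ell_0$ on $\cX$
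is $(-1,0)$, so $\ell_0$ is global. For $0<t<3$ and $s=\sqrt{t/3}$, the boundary
point $(s,0)$ is a local minimizer of $\ell_t$ on $\cX$, and
\[
\ell_t(s,0)-\ell_t(-1,0)=1-t-2s^3\longrightarrow1\qquad(t\to0).
\]
Thus $\ell_t$ is not $\frac12$-global for small $t>0$.

\paragraph{Continuity must be joint.}
Let $\cX=[-1,1]$ and $s=\frac12\sin t$. Put
$\ell_t(x)=x^2-(x/s)^4e^{-(x/s)^2}$ if $s\ne0$, and $\ell_t(x)=x^2$ if $s=0$. For
each fixed $x$, the function and its first two derivatives in $x$ are continuous
in $t$. The origin is always a nondegenerate local minimizer with value $0$.

For $s\ne0$, the substitution $v=(x/s)^2$ gives $\ell_t=s^2v-v^2e^{-v}$, so the
other stationary points solve $\psi(v):=v(2-v)e^{-v}=s^2$. The critical values of
$\psi$ are its maximum $\psi(2-\sqrt2)\ge\psi(1)=1/e$ and $\psi(2+\sqrt2)<0$.
Neither equals $s^2\in(0,\frac14]$, so the stationary points are finitely many and
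nondegenerate. The function $\ell_0$ is global. Yet
$\ell_t(s)=s^2-1/e<-\frac1{10}$, so $\ell_t$ is not $\frac1{10}$-global for small
$t\ne0$.

\paragraph{The step size matters for LQR.}
Take the scalar task $A=B=1$, $Q=2$, $R=\frac{15}2$ with $s_0=1$. On the
stabilizing interval $(0,2)$,
\[
C(W)=\frac1W+\frac{16}{2-W}-\frac{15}2 .
\]
Here $C''>0$ and the minimizer is $\frac25$. Let
$\eta=1/C''(\frac45)=\frac{864}{19375}$. Then
\[
\cF'(\tfrac45)=0,\qquad
\cF''(\tfrac45)=-\eta C'''(\tfrac45)<0,\qquad
\cF(\tfrac45)=\tfrac{58}{155}\in(0,\tfrac25).
\]
So $\cF$ has a local maximum at $\frac45$, and $C$ is decreasing near
$\cF(\frac45)$. Hence $\frac45$ is a local minimizer of $h$, although
$h(\frac45)>C(\frac25)=h(\frac25)$.

\end{document}
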